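# A Short Proof of the Partial Order Bound for Optimal Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Parviainen and Koivisto (2013) showed how to find an optimal Bayesian network on $n$ nodes by covering the node orderings with partial orders. If each node has at most $F$ potential parent sets, a partial order with $I$ ideals costs $O((I+F)n^2)$ time and $O((I+Fn)n)$ space. The difficulty is to make $I$ and $F$ add rather than multiply. We give a short, self-contained proof of their theorem with the same bounds. We index the best local scores by sets of forbidden parents and branch on a maximal node. Every such set and every potential parent set then goes to exactly one of two subproblems, and the bound follows by adding up the levels of the recursion. The proof uses no tails, interval queries, or lattice transforms. It does not need the collections of parent sets to be downward closed.

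**Keywords:** Bayesian network, divide and conquer, exact algorithm, partial order, space-time tradeoff

## 1. Introduction

Score-based learning of a Bayesian network asks for a directed acyclic graph (DAG) that maximizes a sum of local scores, one for each node and its parents. Dynamic programming over node subsets solves this problem exactly (Ott and Miyano, 2003; Koivisto and Sood, 2004). Its first phase tabulates the best local score of each node within each set of permitted parents, and its second phase finds a best ordering of the nodes. Both phases visit all $2^n$ subsets, so memory soon runs out.

Parviainen and Koivisto (2013) reduced the memory requirement by covering the orderings with partial orders and visiting only the ideals of one partial order at a time. The second phase adapts readily to this setting, but the first does not. With $I$ ideals and $F$ potential parent sets per node, testing every parent set against every ideal takes time proportional to $IF$. Their main theorem (Theorem 16) replaces this product by $I+F$. Its proof assigns to each ideal an interval of sets, called its tail, shows that the tails are disjoint, and searches them with a dedicated data structure.

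In this note we prove the theorem by one binary recursion. Describe a query by the set of nodes that may *not* be parents, and take a maximal node $x$. Queries that forbid $x$ need only the parent sets without $x$. Queries that allow $x$ seem to need all parent sets. However, since $x$ is maximal, forbidding it as well gives another valid query, and that query has already dealt with the parent sets without $x$. The two subproblems therefore share no queries and no parent sets.

Section 2 fixes the problem and the notation. Section 3 contains the whole proof, consisting of two lemmas and the theorem. Section 4 compares it with the earlier arguments.

Several ingredients are known. Splitting the ideals according to whether they contain a given element is a standard way to list or count them (Steiner, 1986; Squire, 1995; Wild, 2012). Without precedence constraints, our recursion becomes the algorithm of Yates (1937), with maxima in place of sums. The second phase is the usual optimization along an ordering (Cooper and Herskovits, 1992), written as a path problem (Yuan and Malone, 2013) and restricted by a partial order (Schrage and Baker, 1978; Koivisto and Parviainen, 2010). The closest work on the first phase uses tails, introduced by Parviainen and Koivisto (2009), and sparse zeta transforms (Parviainen and Koivisto, 2010; Niinimäki et al., 2016). Our contribution is to split the parent sets together with the ideals, so that the recursion that lists the ideals carries out the entire first phase.

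## 2. Preliminaries

This section recalls the problem, the cost model, and the few order-theoretic notions we use.

### 2.1 The Problem and Its Input

Let $N$ be a set of $n$ nodes. For each node $v$ we are given a collection $\mathcal F_v$ of at most $F$ subsets of $N\setminus\{v\}$, where $F\ge 1$, and a score $f_v(Z)$ for each $Z\in\mathcal F_v$. All other sets score $-\infty$, and a maximum over the empty set is $-\infty$.

**Definition 1 (OBN)** The *optimal Bayesian network* problem asks for a DAG $A$ on $N$ maximizing $\sum_{v\in N}f_v(A_v)$, where $A_v$ is the set of parents of $v$.

We call a pair $(v,Z)$ with $Z\in\mathcal F_v$ a *candidate*, and write $C^*$ for the list of all candidates. Thus $|C^*|\le nF$.

Numbers, nodes, and pointers take unit space, and elementary operations on them take unit time. Node sets are stored as arrays of $n$ bits. Putting the input in this form takes $O(Fn^2)$ time and space. A *table* is a dictionary whose rows each have a node set as key and $O(n)$ numbers as value. Stored as a binary trie, it takes $O(n)$ space per row and $O(n)$ time per row inserted, looked up, or listed.

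### 2.2 Partial Orders

Let $P$ be a partial order on $N$, written $\preceq$ and given as an $n\times n$ matrix. An *ideal* is a set that contains, with each of its nodes, all smaller nodes. The ideals form the family $\mathcal I(P)$.

We will work with their complements. For $M\subseteq N$, a set $U\subseteq M$ is an *upset of $M$* if $u\in U$, $w\in M$, and $u\preceq w$ imply $w\in U$. Let $\mathcal U(M)$ be the family of these sets. The upsets of $N$ are the complements of the ideals, so $|\mathcal U(N)|=|\mathcal I(P)|$.

**Definition 2 (cover)** A family $\mathcal P$ of partial orders on $N$ is a *cover* if every linear order on $N$ extends some member of $\mathcal P$.

As in the original theorem, the cover is regarded as given. Its members are supplied one at a time, and producing them is not charged to the algorithm.

## 3. The Splitting Approach

We first tabulate the best local scores for a fixed partial order $P$, and then use the table to find an optimal DAG.

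### 3.1 First Phase: Splitting on a Maximal Node

For a list $C$ of candidates and a set $U\subseteq N$, let $h_C(U)$ be the vector with coordinates

$$h_C(U)_v=\max\{f_v(Z):(v,Z)\in C,\ Z\cap U=\emptyset\},\qquad v\in N.$$

In words, $h_C(U)_v$ is the best score that $C$ offers to $v$ when the nodes in $U$ are forbidden as parents. Our goal is to tabulate $h_{C^*}$ on $\mathcal U(N)$.

Given a node $x$, split $C$ into the list $C_0$ of candidates with $x\notin Z$ and the list $C_1$ of those with $x\in Z$. Directly from the definition,

$$h_C(U\cup\{x\})=h_{C_0}(U),\qquad h_C(U)=\max\{h_{C_0}(U),\,h_{C_1}(U)\},\tag{1}$$

where the maximum is coordinatewise. The upsets split in a matching way.

**Lemma 3** *Let $x$ be maximal in $M\subseteq N$, and put $M_0=M\setminus\{x\}$ and $M_1=\{u\in M:u\not\preceq x\}$. Then $\mathcal U(M)$ is the disjoint union of $\{U\cup\{x\}:U\in\mathcal U(M_0)\}$ and $\mathcal U(M_1)$. Moreover, $\mathcal U(M_1)\subseteq\mathcal U(M_0)$.*

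**Proof** No node of $M$ is larger than $x$. Hence, for $U\subseteq M_0$, the set $U\cup\{x\}$ is an upset of $M$ exactly when $U$ is an upset of $M_0$.

An upset of $M$ that omits $x$ omits every node below $x$. It therefore lies in $M_1\subseteq M_0$ and is an upset of both sets. Conversely, every upset of $M_1$ omits $x$ and is an upset of $M$, because a node of $M$ above a node of $M_1$ is itself in $M_1$. ■

Equation (1) and Lemma 3 give the following algorithm.

**Algorithm 1:** $\mathrm{Table}(M,C)$

1. If $M=\emptyset$, compute $h_C(\emptyset)$ in one pass over $C$ and return the single row $T[\emptyset]=h_C(\emptyset)$.
2. Choose a maximal node $x$ of $M$, form $M_0$ and $M_1$, and move the entries of $C$ into $C_0$ and $C_1$.
3. Let $T_0\leftarrow\mathrm{Table}(M_0,C_0)$ and $T_1\leftarrow\mathrm{Table}(M_1,C_1)$.
4. For each key $U$ of $T_0$, let $T[U\cup\{x\}]\leftarrow T_0[U]$.
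5. For each key $U$ of $T_1$, let $T[U]\leftarrow\max\{T_0[U],T_1[U]\}$.
6. Discard $T_0$ and $T_1$, and return $T$.

**Lemma 4** *The call $\mathrm{Table}(N,C^*)$ lists $\mathcal U(N)$ and tabulates $h_{C^*}$ on it in $O((I+F)n^2)$ time and $O((I+Fn)n)$ space, where $I=|\mathcal I(P)|$.*

**Proof** By induction on $|M|$, the call $\mathrm{Table}(M,C)$ returns $h_C$ on $\mathcal U(M)$. Indeed, Lemma 3 shows that steps 4 and 5 create exactly the right keys and that the row $T_0[U]$ read in step 5 exists. The values are right by (1).

For the time bound, let the *size* of a call be $n|\mathcal U(M)|+|C|$. Excluding its two subcalls, a call takes time linear in its size. It spends $O(n)$ time per row, $O(1)$ time per candidate (a bit test and a pointer move, or one comparison in step 1), and $O(n)$ time on $x$, $M_0$, and $M_1$. To find $x$, sort $N$ topologically once, in $O(n^2)$ time, and always take the last node of $M$. Now

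$$|\mathcal U(M)|=|\mathcal U(M_0)|+|\mathcal U(M_1)|\qquad\text{and}\qquad |C|=|C_0|+|C_1|.\tag{2}$$

So the calls at any one depth have total size at most that of the first call, which is at most $n(I+F)$. The depth is at most $n$, and the time bound follows.

For the space bound, the candidates, the lists, the matrix of $P$, and the recursion stack take $O(Fn^2)$ space. At any moment, the tables returned but not yet discarded come from disjoint subtrees of the recursion, so by (2) they have at most $I$ rows together. The one table under construction also has at most $I$ rows. Each row takes $O(n)$ space. ■

**Example 1** Let $M=\{a,b,c\}$ with the single constraint $a\prec c$. Suppose that a node $v\notin M$ has the potential parent sets $\emptyset,\{a\},\{b\},\{b,c\}$, with scores $0,2,1,5$. We take $x=c$ and display coordinate $v$.

The first subcall receives $M_0=\{a,b\}$ and the first three parent sets. It returns $2,1,2,0$ at the keys $\emptyset,\{a\},\{b\},\{a,b\}$, and step 4 adds $c$ to these keys. The second subcall receives $M_1=\{b\}$ and the last parent set. It returns $5,-\infty$ at the keys $\emptyset,\{b\}$. Step 5 then gives $T[\emptyset]_v=\max\{2,5\}=5$ and $T[\{b\}]_v=\max\{2,-\infty\}=2$.

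### 3.2 Second Phase: A Heaviest Path

It remains to read the table entries as arc weights. The result is Theorem 16 of Parviainen and Koivisto (2013), without their assumption that each $\mathcal F_v$ is downward closed.

**Theorem 5 (main)** *Let $\mathcal P$ be a cover on $N$, and let $|\mathcal F_v|\le F$ for every node $v$. Then an optimal DAG can be found in*

$$O\Big(n^2\sum_{P\in\mathcal P}\big(|\mathcal I(P)|+F\big)\Big)\ \text{time}\quad\text{and}\quad O\Big(n\big(\max_{P\in\mathcal P}|\mathcal I(P)|+Fn\big)\Big)\ \text{space}.$$

**Proof** Write $h=h_{C^*}$. For a linear order $L=(v_1,\dots,v_n)$, put $U_i=\{v_i,\dots,v_n\}$. A directed graph has $L$ as a topological order exactly when the parent set of each $v_i$ is disjoint from $U_i$. These conditions are independent of one another, so the best score of such a graph is

$$w(L)=\sum_{i=1}^n h(U_i)_{v_i}.$$

Every DAG has a topological order, so it suffices to find an $L$ maximizing $w$. One scan of the candidates, in $O(Fn^2)$ time, then gives each $v_i$ its best parent set disjoint from $U_i$ (the empty set if no candidate qualifies).

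Fix $P\in\mathcal P$ and tabulate $h$ by Lemma 4. Form an acyclic graph on the vertex set $\mathcal U(N)$, with an arc of weight $h(U)_v$ from $U$ to $U\setminus\{v\}$ whenever $v\in U$ and both sets are upsets. Building it takes at most $n$ lookups per vertex, hence $O(|\mathcal I(P)|n^2)$ time and $O(|\mathcal I(P)|n)$ space.

A linear order extends $P$ exactly when all its sets $U_i$ are upsets. Thus the paths from $N$ to $\emptyset$ correspond to the linear extensions $L$ of $P$, and the path of $L$ has weight $w(L)$. A heaviest path is found in time linear in the size of the graph: visit the vertices by increasing cardinality, recording for each the weight and first arc of a heaviest path to $\emptyset$.

Do this for every $P\in\mathcal P$, reusing the space and keeping the best order found. Since $\mathcal P$ is a cover, that order maximizes $w$ over all linear orders. Summing the times and taking the largest space gives the bounds. ■

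### 3.3 Notes

Applied to a single partial order $P$, the proof finds a best DAG among those that have a topological order extending $P$. It therefore also covers precedence constraints known in advance. Different members of a cover can be processed independently, so the parallelization of the original scheme is retained.

## 4. Discussion

The proof of Parviainen and Koivisto (2013) rests on seven auxiliary statements. Their Lemma 14 justifies the second phase and corresponds to our path argument. The other six are needed for the first phase and for merging it with the second:

- Proposition 2 answers interval queries in an augmented representation of the input, using downward closedness.
- Lemmas 10 and 11 give a recurrence with an interval as its remainder term.
- Lemma 12 identifies the nodes that can be removed from an ideal.
- Lemma 13 shows that the tails are disjoint.
- Lemma 15 verifies the merged algorithm.

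Here these six are replaced by the identities (1), Lemma 3, and the count in Lemma 4. Our argument also accounts for generating the ideals, and it does without the assumption that an array can be indexed by a node set in unit time.

Later work on summation problems offers a shorter route than the original one (Parviainen and Koivisto, 2010; Niinimäki et al., 2016).[^1] One builds the lattice of ideals, assigns each parent set to the least ideal containing it, and propagates the scores upward by a zeta transform on the lattice (see also Björklund et al., 2015; Kaski et al., 2016). This is the simplest earlier route we know. It has three procedures, each needing its own correctness proof and cost bound. The assignment needs particular care, because the theorem allows only $O(n)$ time per parent set, while the direct computation for a set $Z$ takes $O(n|Z|)$. Algorithm 1 replaces all three procedures by one induction. The parent sets that reach a given leaf of the recursion do lie in one tail, but the proof never has to define tails or establish this fact.

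The simplification has one practical cost. The original algorithm proceeds by cardinality and can discard earlier levels, which may bring its memory use below the bound of the theorem (their Remark 17). Algorithm 1 keeps the whole table.

Finally, recent space-time tradeoffs for permutation problems replace ideals by more general set systems (Ameli et al., 2026; Dallant and Kozma, 2026). The path argument of Section 3.2 works for any set system. Our first phase, however, relies on having at every step a node that can be added to any query to give another query. It would be useful to know which efficient set systems admit such a sequence of splits, since for them the number of parent sets would again enter the running time additively.

[^1]: We describe these two papers in outline and from memory; the proof does not depend on them. As we recall it, the 2016 transform already accepts arbitrary collections of parent sets. We therefore claim no novelty for dropping downward closedness, only for the proof.
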